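# ARCSINE CONSENSUS: UNDERSTANDING CROSS-LAYER VOTES ON GRADIENT CONFLICT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The EEG optimizer AGraSS declares a singular mode of the task gradient to be subject-related when its conflict score is negative in at least 95% of the weight matrices. Independent fair votes would reach such agreement with exponentially small probability. We ask how often the layers of one network reach it, and answer the question for wide, randomly initialized encoders with lazy calibration and a fitted subject probe. Indexed by depth, the scores behave like a random walk, and the fraction of conflicting layers follows Lévy's arcsine law. In the deep version of the ReLU model used to motivate AGraSS, the test fires with limiting probability $\frac2\pi\arcsin\sqrt{0.05}\approx14.4\%$. This rate is the same whether the task label is unrelated to the subject or equal to it. For any fixed dataset we find the limiting law of the vote and bound the firing probability below by a universal constant. The arcsine law also holds for residual ReLU and tanh encoders, and its discrete form holds for linear encoders at every depth. In the last two cases, distinct modes vote independently and the selected rank is geometric.

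## 1 INTRODUCTION

Gradient conflict is widely used to decide which parts of an update to suppress. AGraSS (Anonymous, 2027) applies this idea to inter-subject variation in EEG. It fits a subject classifier, projects that classifier's gradient onto the singular modes of the task gradient, and reads a negative score as conflict. A mode receives extra attenuation only if 95% of the weight matrices report conflict.

The theory accompanying AGraSS concerns the magnitudes of the scores in a single layer. Its selection rule, however, uses their signs in many layers. If 24 layers voted by independent fair coins, the rule would fire about once in 670,000 trials, so a consensus appears to be strong evidence. But all layers receive their gradients through the same backward pass. This leads to our question: what is the distribution of the vote, and what does it reveal about the relation between task and subject?

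Our contributions are the following:

- We prove that the cross terms deciding the votes are asymptotically centered Gaussian, jointly over layers and with an explicit covariance. This holds for arbitrary labels, after lazy calibration and probe fitting.
- For deep ReLU encoders, we determine the limiting law of the fraction of conflicting layers. Consensus has probability bounded away from zero for every dataset, and on large samples the law is arcsine.
- We prove arcsine laws on fixed datasets for residual, tanh and linear encoders. For tanh and linear encoders we obtain the full distribution of the selected rank.

## 2 SIGN-CONSENSUS ANALYSIS

We separate the problem into three questions: **(i)** what decides one vote, **(ii)** how votes depend on each other across layers, and **(iii)** how they depend on each other across modes.

### 2.1 The Consensus Statistic

Fix samples $(x_i,y_i,s_i)_{i=1}^N$ with one-hot task labels $y_i$ and subject labels $s_i$. Let $G_T^\ell$ and $G_S^\ell$ be the gradients of the task loss and the subject loss with respect to the $\ell$-th of $L$ encoder matrices. For the $k$-th singular triplet $(u_k,\sigma_k,v_k)$ of $G_T^\ell$, AGraSS computes

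$$b_{\ell,k}=-\frac{u_k^\top G_S^\ell v_k}{\|G_S^\ell\|_F+\epsilon},\qquad p_k=\frac1L\sum_{\ell=1}^L\mathbb I[b_{\ell,k}<0].\tag{1}$$

We treat the head rank $K\ge1$ as fixed. The subject-aware rank $K_c$ is the largest $k\le K$ with $p_1,\dots,p_k\ge0.95$, and is zero if $p_1<0.95$. We say that the test *fires* when $K_c\ge1$.

### 2.2 Each Vote Is the Sign of a Quadratic Form

Let $m$ be the width and $\hat h_i^{\ell-1}$ the input of layer $\ell$ on sample $i$. Backpropagation gives

$$G_T^\ell=\sum_i\delta_i^\ell(\hat h_i^{\ell-1})^\top,\qquad G_S^\ell=\sum_j\tilde\delta_j^\ell(\hat h_j^{\ell-1})^\top,$$

where $\delta_i^\ell$ and $\tilde\delta_j^\ell$ are the derivatives of the two losses with respect to the preactivations. Define

$$\hat\Phi^\ell_{ij}=\tfrac1m\langle\hat h_i^\ell,\hat h_j^\ell\rangle,\qquad \hat\Psi^\ell_{ij}=\langle\delta_i^\ell,\delta_j^\ell\rangle,\qquad Z^\ell_{ij}=\sqrt m\,\langle\delta_i^\ell,\tilde\delta_j^\ell\rangle.\tag{2}$$

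**Lemma 1.** *Suppose $\sigma_k>0$, and put $w_i=\langle\hat h_i^{\ell-1},v_k\rangle$. Then $w$ is an eigenvector of $\hat\Phi^{\ell-1}\hat\Psi^\ell$ for its $k$-th largest eigenvalue, and $b_{\ell,k}<0$ if and only if $w^\top Z^\ell w>0$.*

*Proof.* Let $H$ have columns $\hat h_i^{\ell-1}$. The matrix $(G_T^\ell)^\top G_T^\ell=H\hat\Psi^\ell H^\top$ has the same nonzero eigenvalues as $H^\top H\hat\Psi^\ell$. Multiplying its eigenvalue equation by $H^\top$ gives the first claim. The second follows from $\sigma_ku_k=\sum_iw_i\delta_i^\ell$ and $G_S^\ell v_k=\sum_jw_j\tilde\delta_j^\ell$. □

## 3 THEORETICAL EXPLANATION

**Model and assumptions.** The inputs $x_i\in\mathbb R^d$ are nonzero and pairwise non-proportional, and $n_i=\|x_i\|/\sqrt d$. The labels are arbitrary. This covers finite samples from the latent subject model of AGraSS whenever $d\ge2$ and the noise has a density. The encoder is

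$$h^1=\phi(W^1x),\qquad h^\ell=\alpha h^{\ell-1}+\phi(W^\ell h^{\ell-1})\quad(2\le\ell\le L),\tag{3}$$

with one of the following choices.

| Encoder | $\alpha$ | $\phi(z)$ |
|---|---|---|
| plain ReLU | $0$ | $\sqrt2\max(z,0)$ |
| residual ReLU | $>0$ | $\beta\sqrt2\max(z,0)$, $\beta>0$ |
| tanh | $0$ | $\beta\tanh z$, $\beta>1$ |
| linear | $0$ | $z$ |

A linear task head $A$ and a linear subject probe $C_0$ act on $h^L$. All initial entries are independent centered Gaussians, of variance $1/d$ in $W^1$ and $1/m$ elsewhere. Calibration produces weights $\hat W^\ell,\hat A$, and the probe is then fitted to obtain $C$. Hats mark calibrated quantities, and matrix norms are operator norms.

- **(A1) Lazy calibration.** The family $(W^\ell,A,\hat W^\ell,\hat A)$ is independent of $C_0$. The ratios $\|\hat W^\ell-W^\ell\|/\|W^\ell\|$ and $\|\hat A-A\|/\|A\|$ tend to zero in probability as $m\to\infty$.
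- **(A2) Probe fitting.** Let $P$ project onto the span of the features $\hat h_i^L$. Fitting neither changes nor uses $C_0(I-P)$, and the logits $C\hat h_i^L$ are bounded in probability as $m\to\infty$.

The first part of (A2) is automatic for gradient descent and SGD, with or without momentum and for any number of steps.

The two losses may be any differentiable functions of the logits and labels. Let $e_i$ and $f_i$ be their derivatives with respect to the task and subject logits of sample $i$. We call these the *residuals* and assume $e\ne0$ and $f\neq0$. Positive rescaling changes no vote, so we normalize

$$\sum_in_i^2\|e_i\|^2=\sum_in_i^2\|f_i\|^2=1.\tag{4}$$

Let $\mathcal G$ be the σ-field generated by $W^\ell,A,\hat W^\ell,\hat A,C_0P$ and $CP$. It determines the task gradients and all predictions of both classifiers on the data.

**Theorem 1** (Gaussian law of the cross terms)**.** *Fix $L$ and let $m\to\infty$. Given $\mathcal G$, the array $(Z_{ij}^\ell)$ is Gaussian, with*

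$$\mathbb E[Z_{ij}^\ell\mid\mathcal G]=o_P(1),\qquad \operatorname{Cov}(Z_{ij}^\ell,Z_{i'j'}^{\ell'}\mid\mathcal G)=\langle e_i,e_{i'}\rangle\langle f_j,f_{j'}\rangle\,\Sigma^{\ell\ell'}_{ij,i'j'}+o_P(1).\tag{5}$$

*The deterministic array $\Sigma$, given in Eq. 10, depends only on the inputs and the architecture.*

The votes are therefore decided by the part of the probe that fitting never touches. Replacing $C$ by $C(2P-I)$ preserves its distribution and all its predictions on the data, yet turns $Z$ into $-Z+o_P(1)$. The appendix proves this theorem and those below.

## 4 THE ARCSINE LAW OF CONSENSUS

### 4.1 Key Insight

The following picture guides the proofs. For a single input, each backward step applies one random matrix to both error signals. This preserves their normalized inner product on average and adds a fluctuation of order $m^{-1/2}$. The inner product starts at that same order, so it moves like a random walk. The vote measures how long the walk stays on one side of zero, and that fraction does not concentrate.

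Two classical results describe it.

- **Lévy (1939).** For standard Brownian motion $B$, the measure of $\{t\in[0,1]:B_t>0\}$ has the *arcsine law*, with distribution function $\frac2\pi\arcsin\sqrt x$.
- **Sparre Andersen (1953).** For a walk with i.i.d. continuous symmetric steps, exactly $j$ of the first $L$ partial sums are positive with probability

$$\binom{2j}{j}\binom{2L-2j}{L-j}4^{-L}.\tag{6}$$

Different inputs have different activation gates, so their error signals can decorrelate. Between relative depths $t<\tau$, the correlation they retain is $R(t/\tau)$, where

$$R(u)=u^\gamma\mathbf 1\mathbf 1^\top+(1-u^\gamma)I_N.\tag{7}$$

Here $\gamma=3$ for plain ReLU, $\gamma=0$ for residual ReLU, and $\gamma=\infty$ for tanh, meaning $R=I_N$.

A statement holds *in the wide-then-deep limit* if, for some function $m_0$, it holds along every sequence with $L\to\infty$ and $m\ge m_0(L)$. The data stay fixed in this limit.

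### 4.2 Plain ReLU Encoders

Set $(E_\tau)_{ij}=n_in_j\langle e_i,e_j\rangle R_{ij}(\tau)$, and define $F_\tau$ likewise from $f$. Let $X$ be the centered Gaussian process on $(0,1)$ with covariance

$$\Gamma(t,t')=\int_{t\vee t'}^1\operatorname{tr}\big[R(t/\tau)\,E_\tau\,R(t'/\tau)\,F_\tau\big]\,d\tau.\tag{8}$$

Let $\nu_{e,f}$ be the law of the measure of $\{t:X(t)>0\}$. Define the *coherences*

$$\kappa_T=\Big\|\sum_in_ie_i\Big\|^2,\qquad\kappa_S=\Big\|\sum_in_if_i\Big\|^2.$$

They lie in $[0,N]$ and are large when the residuals share a common component.

**Theorem 2** (Law of the vote)**.** *For the plain ReLU encoder, in the wide-then-deep limit, the Lévy distance between $\nu_{e,f}$ and the conditional law of $p_1$ given $\mathcal G$ tends to zero in probability. Moreover:*

*(a) Each $\nu_{e,f}$ is symmetric about $1/2$.*

*(b) For each $\theta\in(0,1)$ there is $\varepsilon_\theta>0$, depending only on $\theta$, such that $\nu_{e,f}((\theta,1])\ge\varepsilon_\theta$.*

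*(c) Along any sequence of datasets and residuals with $\kappa_T,\kappa_S\to\infty$, the law $\nu_{e,f}$ converges to the arcsine law.*

By (a) and (b), the firing probability is asymptotically between a universal positive constant and $1/2$. Adding layers cannot remove chance consensus, and no choice of labels makes consensus more likely than not.

Condition (c) holds in the deep version of the setting analyzed by Anonymous (2027).

**Corollary 1** (Label-independent firing rate)**.** *Take the plain ReLU encoder and task head at initialization, with losses $\frac1{2N}\sum_i\|Ah_i^L-y_i\|^2$ and $\frac1{2N}\sum_i\|Ch_i^L-s_i\|^2$. Use the first $N$ terms of a sequence of samples with $\frac1N\sum_{i\le N}n_i^2\to\mu\in(0,\infty)$. Fit the probe by a fixed number of gradient steps of size $\eta/m$, where $0<\eta<1/\mu$. In the wide-then-deep limit followed by $N\to\infty$, the law of $p_1$ converges to the arcsine law. For every choice of labels,*

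$$\mathbb P(K_c\ge1)\longrightarrow p_\star:=\frac2\pi\arcsin\sqrt{0.05}=0.1435\ldots\tag{9}$$

The corollary applies both to labels unrelated to the subjects and to $y_i=s_i$. Viewed as a test for task–subject dependence, the vote has limiting power equal to its false-alarm rate.

### 4.3 Residual, Tanh and Linear Encoders

The other encoders need no large-sample limit. Call a nonnegative random quantity *nondegenerate* if it is bounded away from zero in probability in the limit considered.

**Theorem 3** (Arcsine laws on a fixed dataset)**.**

*(a) For the residual ReLU encoder, suppose $\kappa_T$ and $\kappa_S$ are nondegenerate. In the wide-then-deep limit, $p_1$ converges in law to an arcsine variable.*

*(b) For the tanh encoder, let $K\le\min(N,d)$. Suppose all $\|e_i\|$, $\|f_i\|$ and $\big|\|e_i\|-\|e_j\|\big|$, $i\ne j$, are nondegenerate. In the wide-then-deep limit, $p_1,\dots,p_K$ converge to independent arcsine variables. Hence $\mathbb P(K_c\ge k)\to p_\star^k$ for $k\le K$.*

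*(c) For the linear encoder, fix $L$. Let $\bar\sigma_k$ and $\bar v_k$ be the singular values, padded with zeros, and right singular vectors of $\sum_ie_ix_i^\top$. Suppose $\bar\sigma_k-\bar\sigma_{k+1}$ and $\|\sum_if_ix_i^\top\bar v_k\|$ are nondegenerate for $k\le K$. As $m\to\infty$, the counts $Lp_1,\dots,Lp_K$ converge to independent variables with the law in Eq. 6.*

*At initialization with squared losses, these hypotheses hold for all labels, provided in (c) that $K$ is at most the number of classes and the rank of the inputs.*

## 5 NUMERICAL CONSEQUENCES

Table 1 evaluates Eq. 6 at the AGraSS threshold. Its entries are computed from formulas, not simulations.

Table 1: Probability that the test fires.

| Number of layers | 4 | 12 | 24 | 48 | $\infty$ |
|---|---|---|---|---|---|
| Independent fair votes | 0.063 | $2.4\times10^{-4}$ | $1.5\times10^{-6}$ | $4.2\times10^{-12}$ | 0 |
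| Wide linear encoder | 0.273 | 0.161 | 0.173 | 0.153 | 0.144 |

Under the arcsine law, a firing rate of 5% requires a threshold of $\cos^2(\pi/40)\approx99.4\%$. In the setting of Corollary 1, raising the threshold lowers the detection rate by the same amount.

## 6 RELATED WORKS

**Spectral shaping and gradient conflict.** Spectra (Huang et al., 2026) rescales the spectral head to the scale of the tail. AGraSS (Anonymous, 2027) adds the scores and vote of Eq. 1, and proves that strong subject variation concentrates $|b_k|$ in the head of a one-layer network. Negative gradient inner products also drive gradient surgery (Yu et al., 2020) and the selection of conflicting layers (Shi et al., 2023). Jiang et al. (2023) observe that conflict predicts negative transfer poorly. Ye et al. (2026) bound the random part of one layer's gradient cosine under a signal–noise hypothesis. To our knowledge, no earlier work determines the law of a cross-layer conflict vote.

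**Fluctuations in wide networks.** The kernel recursions we use, and their asymptotics for plain ReLU and tanh, are known (Cho & Saul, 2009; Poole et al., 2016; Schoenholz et al., 2017; Hayou et al., 2019). Lemma 2 is an instance of the asymptotic freeness proved by Yang (2020), and uses the same Gaussian conditioning idea. The closest precedents for Eq. 10 are the recursions for tangent-kernel fluctuations of Roberts et al. (2022) and the layerwise kernel fluctuations of Bordelon & Pehlevan (2023). Li et al. (2022) describe forward covariances as diffusions in depth, and (A1) is a form of lazy training (Chizat et al., 2019). Zhang et al. (2026) find a common random sign among curvature terms of linear networks much deeper than they are wide. Our new results are the laws of the consensus statistic and their consequences for the test.

## 7 CONCLUSION

In wide, lazily calibrated networks, the fraction of conflicting layers is the occupation time of a centered Gaussian process. Near-unanimity therefore occurs with constant probability and, by itself, is not evidence of task–subject dependence.

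The results require width large relative to depth and sample size, and the constant $\varepsilon_\theta$ is not explicit. They do not cover pretrained transformers, calibration that moves the weights substantially, or probes fitted by Adam. They also do not bear on the accuracy gains reported for AGraSS. How much feature learning is needed before the vote becomes informative remains open.

## A APPENDIX

### A.1 Proof of the Gaussian Law

We first compute traces of Jacobian products at initialization. We then show that calibration changes the relevant vectors negligibly. The untouched part of the probe supplies the Gaussian randomness.

**Setting and notation.** Let $\Phi^0_{ij}=\langle x_i,x_j\rangle/d$ and $\mathsf h^0=0\in\mathbb R^N$. Recursively draw independent vectors $\mathsf z^\ell\sim\mathcal N(0,\Phi^{\ell-1})$, and set

$$\mathsf h^\ell=\alpha\mathsf h^{\ell-1}+\phi(\mathsf z^\ell),\qquad\Phi^\ell=\mathbb E\,\mathsf h^\ell(\mathsf h^\ell)^\top.$$

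For the nonlinear encoders, $\Phi^\ell\succ0$ when $\ell\ge1$. Indeed, the functions $v\mapsto\phi(\langle v,x_i\rangle)$ are linearly independent. For ReLU, their kinks lie on distinct hyperplanes. For tanh, their derivatives along a generic line decay at distinct exponential rates. Thus $\Phi^1\succ0$, and inductively $\Phi^\ell\succeq\operatorname{Cov}\phi(\mathsf z^\ell)\succ0$ because $\mathsf z^\ell$ has full support.

For ReLU we take $\phi'(0)=0$. Writing $\phi_i'=\phi'(\mathsf z_i^\ell)$, define

$$g^\ell_{ij}=\mathbb E\,\phi'_i\phi'_j,\qquad g^\ell_{iji'j'}=\mathbb E\,\phi'_i\phi'_j\phi'_{i'}\phi'_{j'},\qquad\chi^\ell_{ij}=\alpha^2+g^\ell_{ij},$$

$$\Pi^{\ell,r}_{ij}=\prod_{\ell<a\le r}\chi^a_{ij},\qquad\omega^\ell_{iji'j'}=g^\ell_{iji'j'}+\alpha^2(g^\ell_{ij}+g^\ell_{i'j'}).$$

For $\ell\le\ell'$, the array in Theorem 1 is

$$\Sigma^{\ell\ell'}_{ij,i'j'}=\Xi\,\Pi_{ii'}^{\ell',L}\Pi_{jj'}^{\ell',L}+g_{ij}^\ell g_{i'j'}^{\ell'}\sum_{r=\ell'+1}^L\omega^r_{iji'j'}\,\Pi_{ij}^{\ell,r-1}\Pi_{i'j'}^{\ell',r-1}\Pi_{ii'}^{r,L}\Pi_{jj'}^{r,L}.\tag{10}$$

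Here $\Xi=g^\ell_{iji'j'}$ if $\ell=\ell'$, and $\Xi=g_{ij}^\ell\Pi_{ij}^{\ell,\ell'-1}(g^{\ell'}_{iji'j'}+\alpha^2g^{\ell'}_{i'j'})$ otherwise.

In the finite network, put $h_i^0=x_i$ and $z_i^\ell=W^\ell h_i^{\ell-1}$, and let

$$D_i^\ell=\operatorname{diag}\phi'(z_i^\ell),\quad U_i^r=\alpha I+D_i^rW^r,\quad J_i^{\ell,r}=U_i^r\cdots U_i^{\ell+1}D_i^\ell,\quad M_{ij}^{\ell,r}=J_i^{\ell,r}(J_j^{\ell,r})^\top.$$

For fixed $L$, these four families of matrices have norm $O_P(1)$. Write $\overline{\operatorname{tr}}=\frac1m\operatorname{tr}$.

**Lemma 2.** *As $m\to\infty$, in probability,*

$$\tfrac1m\langle h_i^\ell,h_j^\ell\rangle\to\Phi_{ij}^\ell\ \ (\ell\ge1),\qquad\overline{\operatorname{tr}}\,M_{ij}^{\ell,r}\to g_{ij}^\ell\Pi_{ij}^{\ell,r},\qquad\overline{\operatorname{tr}}\big(M_{ij}^{\ell,L}M_{j'i'}^{\ell',L}\big)\to\Sigma^{\ell\ell'}_{ij,i'j'}.$$

*Proof.* Given the layers below $r$, the $m$ coordinates of $(z_i^r)_{i\le N}$ are i.i.d. Gaussian vectors. Chebyshev's inequality and induction show that the empirical means and second moments of the features converge to those of $\mathsf h^r$. This proves the first claim. Since $\phi'$ is bounded and continuous away from zero, the same argument gives

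$$\overline{\operatorname{tr}}(D_i^rD_j^rM)=g_{ij}^r\,\overline{\operatorname{tr}}M+o_P(1),\qquad\overline{\operatorname{tr}}(D_i^rD_j^rD_{i'}^rD_{j'}^r)=g^r_{iji'j'}+o_P(1)\tag{11}$$

for any $M$ of norm $O_P(1)$ determined by the lower layers.

For $r\ge2$, let $P_r$ project onto the span of the $h_i^{r-1}$. The gates $D_i^r$ depend on $W^r$ only through $W^rP_r$. With an independent copy $W'$ of $W^r$, set $W=W^r(I-P_r)+W'P_r$. This matrix has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of the lower layers and these gates. The difference $W-W^r$ has rank at most $N$ and norm $O_P(1)$. Substituting $W$ for $W^r$ in the factors $U^r$ therefore changes each normalized trace by $O_P(1/m)$.

For bounded matrices independent of $W$, Wick's formula gives, up to $O_P(1/m)$,

$$\overline{\operatorname{tr}}(WMW^\top Y)=\overline{\operatorname{tr}}M\;\overline{\operatorname{tr}}Y,$$

$$\overline{\operatorname{tr}}(WMW^\top YWM'W^\top Y')=\overline{\operatorname{tr}}M\;\overline{\operatorname{tr}}M'\;\overline{\operatorname{tr}}(YY')+\overline{\operatorname{tr}}(MM')\;\overline{\operatorname{tr}}Y\;\overline{\operatorname{tr}}Y'.$$

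Words with unequal numbers of $W$ and $W^\top$ contribute $O_P(1/m)$. In each case the conditional variance is $O_P(m^{-2})$, by the Gaussian Poincaré inequality.

Take $M=M_{ij}^{\ell,r-1}$ and $M'=M_{j'i'}^{\ell',r-1}$, whenever defined. Expanding the factors $U^r$ and applying Eq. 11 gives the following, up to $o_P(1)$ and with the superscript $r$ omitted:

$$\begin{aligned}
\overline{\operatorname{tr}}(U_iMU_j^\top)&=\chi_{ij}\,\overline{\operatorname{tr}}M,\\
\overline{\operatorname{tr}}(U_iMU_j^\top D_{j'}D_{i'})&=(g_{iji'j'}+\alpha^2g_{i'j'})\,\overline{\operatorname{tr}}M,\\
\overline{\operatorname{tr}}(U_iMU_j^\top U_{j'}M'U_{i'}^\top)&=\chi_{ii'}\chi_{jj'}\,\overline{\operatorname{tr}}(MM')+\omega_{iji'j'}\,\overline{\operatorname{tr}}M\;\overline{\operatorname{tr}}M'.
\end{aligned}$$

Iterating the first line proves the second claim. The second line, or Eq. 11 when $\ell=\ell'$, gives the initial value $\Xi$ at $r=\ell'$. Iterating the third line then gives Eq. 10. □

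**Lemma 3.** *Under (A1), $\|\hat h_i^\ell-h_i^\ell\|=o_P(\sqrt m)$ and $\|\hat M_{ij}^{\ell,L}\hat A^\top-M_{ij}^{\ell,L}A^\top\|=o_P(1)$.*

*Proof.* We have $\|W^1\|=O_P(\sqrt m)$ and $\|W^\ell\|=O_P(1)$ for $\ell\ge2$. Since $\phi$ is Lipschitz, induction proves the first claim and its analogue for the preactivations.

The empirical law of the coordinates of $z_i^\ell$ converges to a nondegenerate Gaussian. The function $\phi'$ is bounded, and uniformly continuous on compact sets avoiding zero. Hence $\overline{\operatorname{tr}}(\hat D-D)^4=o_P(1)$ for every gate matrix.

Expand $\hat M\hat A^\top-MA^\top$ into finitely many words. Telescope each word, keeping hatted factors on the left and unhatted factors on the right. Terms containing a weight difference vanish by (A1).

Every other term is a matrix of norm $O_P(1)$ times $(\hat D-D)YA^\top$, where $Y$ is independent of $A$ and has norm $O_P(1)$. Given $Y$, each column $v$ of $YA^\top$ has Gaussian coordinates of variance at most $\|Y\|^2/m$. Thus $\sum_av_a^4=O_P(1/m)$, and

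$$\|(\hat D-D)v\|^4\le m\,\overline{\operatorname{tr}}(\hat D-D)^4\cdot\sum_av_a^4=o_P(1).\qquad\square$$

*Proof of Theorem 1.* Put $\xi_{ij}^\ell=\hat M_{ji}^{\ell,L}\hat A^\top e_i$. This vector is $\mathcal G$-measurable, and $Z_{ij}^\ell=\sqrt m\,f_j^\top C\xi_{ij}^\ell$. By (A1) and (A2), the rows of $\sqrt m\,C(I-P)$ are conditionally independent $\mathcal N(0,I-P)$ vectors. So $Z$ is conditionally Gaussian, with mean and covariance

$$\sqrt m\,f_j^\top CP\xi_{ij}^\ell\qquad\text{and}\qquad\langle f_j,f_{j'}\rangle\,\big\langle\xi_{ij}^\ell,(I-P)\xi_{i'j'}^{\ell'}\big\rangle.$$

Let $H$ have columns $\hat h_i^L/\sqrt m$. For the linear encoder, keep only the indices of a basis of the inputs. Then $H^\top H$ has an invertible limit, and $P=H(H^\top H)^{-1}H^\top$ with probability tending to one. By (A2), $\sqrt m\,CH=O_P(1)$.

Given the initial encoder, the entries of $m^{-1/2}(h_a^L)^\top M_{ji}^{\ell,L}A^\top$ are centered with variance $O_P(1/m)$. Lemma 3 and the boundedness of $e_i$ give $H^\top\xi_{ij}^\ell=o_P(1)$. Both the conditional mean and $P\xi_{ij}^\ell$ are therefore $o_P(1)$.

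Finally, $AYA^\top=(\overline{\operatorname{tr}}Y)I+o_P(1)$ whenever $Y$ is independent of $A$ and has norm $O_P(1)$. Lemmas 2 and 3 now give $\langle\xi_{ij}^\ell,\xi_{i'j'}^{\ell'}\rangle=\langle e_i,e_{i'}\rangle\Sigma^{\ell\ell'}_{ij,i'j'}+o_P(1)$, which proves Eq. 5. □

The same lemmas give, for $\ell\ge1$,

$$\hat\Phi^\ell=\Phi^\ell+o_P(1),\qquad\hat\Psi_{ij}^\ell=\langle e_i,e_j\rangle\,g_{ij}^\ell\Pi_{ij}^{\ell,L}+o_P(1).\tag{12}$$

### A.2 Passage to Large Depth

**Lemma 4.** *For each nonlinear encoder there are $\chi_*,g_*,\omega_*>0$ with the following properties.*

1. *The ratios $\Pi_{ij}^{\ell,r}/\chi_*^{r-\ell}$ are bounded. They tend to $R_{ij}(u)$ when $r\to\infty$ and $\ell/r\to u\in(0,1)$.*
2. *$g_{ij}^\ell\to g_*$ and $\omega^\ell_{iji'j'}\to\omega_*$. For tanh, this is asserted only when all sample indices coincide.*
3. *$\Phi^\ell/\operatorname{tr}\Phi^\ell$ tends to $nn^\top/\|n\|^2$ for the ReLU encoders, and to $I/N$ for tanh.*

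*Proof.* Fix $i\ne j$, and let $\cos\vartheta_\ell$ be the corresponding correlation in $\Phi^\ell$.

*Plain ReLU.* Here $\Phi_{ii}^\ell=n_i^2$ and $g_{ii}^\ell=1$. The formulas of Cho & Saul (2009) give

$$\cos\vartheta_{\ell+1}=\cos\vartheta_\ell+\frac{\sin\vartheta_\ell-\vartheta_\ell\cos\vartheta_\ell}{\pi},\qquad g_{ij}^{\ell+1}=1-\frac{\vartheta_\ell}\pi.\tag{13}$$

The increment in the first formula is positive on $(0,\pi]$, so the positive angles $\vartheta_\ell$ decrease to zero. Taylor expansion gives $\vartheta_{\ell+1}=\vartheta_\ell-\vartheta_\ell^2/(3\pi)+O(\vartheta_\ell^3)$, whence $\vartheta_\ell\sim3\pi/\ell$. Thus $\chi_{ij}^\ell=1-(3+o(1))/\ell$. The claims follow with $\gamma=3$, $\chi_*=g_*=1$ and $\omega_*=2$.

*Residual ReLU.* Set $\chi_*=\alpha^2+\beta^2$. By homogeneity, the variables $\mathsf h_i^\ell/n_i$ have a common mean $\mu_\ell$ and second moment $q_\ell$. With $q_0=1$, for $\ell\ge1$,

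$$\mu_\ell\ge\beta\sqrt{q_{\ell-1}/\pi},\qquad\sqrt{q_\ell}\le(\alpha+\beta)\sqrt{q_{\ell-1}}.$$

Therefore

$$q_{\ell+1}=\chi_*q_\ell+2\alpha\beta\mu_\ell\sqrt{q_\ell/\pi}\ge\Big(\chi_*+\frac{2\alpha\beta^2}{\pi(\alpha+\beta)}\Big)q_\ell.$$

Let $\Delta_\ell=\mathbb E(\mathsf h_i^\ell/n_i-\mathsf h_j^\ell/n_j)^2=2q_\ell(1-\cos\vartheta_\ell)$. In the expansion of $\Delta_{\ell+1}$, the cross term vanishes by independence and equality of means. The ReLU term is at most $\beta^2\Delta_\ell$, because the map in Eq. 13 does not decrease correlation. So $\Delta_{\ell+1}\le\chi_*\Delta_\ell$, and $\vartheta_\ell\to0$ geometrically. Since $g_{ij}^{\ell+1}=\beta^2(1-\vartheta_\ell/\pi)$, the claims follow with $\gamma=0$, $g_*=\beta^2$ and $\omega_*=2\beta^2\chi_*$.

*Tanh.* Let $V(q)=\mathbb E\phi(\sqrt q\,\xi)^2$ with $\xi$ standard Gaussian. The map $V$ is increasing, and $V(q)/q$ decreases strictly from $\beta^2$ to zero. Its iterates therefore converge to its unique positive fixed point $q_*$. Since $0<z\phi'(z)<\phi(z)$ for $z>0$, we have $0<V'(q_*)<1$. Hence $\Phi_{ii}^\ell\to q_*$ and $\chi_{ii}^\ell\to\chi_*:=\mathbb E\phi'(\sqrt{q_*}\xi)^2$ geometrically.

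Split $\phi(\sqrt q\,\xi)/\sqrt{V(q)}$ into its linear Hermite component and a remainder. The remainder has degrees at least three, and its norm $\rho(q)$ is positive and continuous in $q$. Put $c_\ell=\cos\vartheta_\ell$ and $\rho_i=\rho(\Phi_{ii}^\ell)$. Then

$$|c_{\ell+1}|\le\sqrt{(1-\rho_i^2)(1-\rho_j^2)}\,|c_\ell|+\rho_i\rho_j|c_\ell|^3\le|c_\ell|\big(1-\rho_i\rho_j(1-c_\ell^2)\big).$$

As $|c_0|<1$, we get $c_\ell\to0$. Thus $\chi_{ij}^\ell\to(\mathbb E\phi'(\sqrt{q_*}\xi))^2<\chi_*$. The claims follow with $\gamma=\infty$, $g_*=\chi_*$ and $\omega_*=\mathbb E\phi'(\sqrt{q_*}\xi)^4$. □

**Lemma 5.** *Let $X_a$, $a\geq1$, and $X$ be measurable $\mathbb R^K$-valued Gaussian processes on $(0,1)$. Suppose the means and covariances of $X_a$ converge pointwise to those of $X$, and every coordinate of $X(t)$ has positive variance for every $t$. Then the times that the coordinates spend above zero converge jointly in law.*

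*Proof.* By Fubini's theorem, each mixed moment of these times is an integral of orthant probabilities. The probabilities converge because the boundary of each orthant is null under the limit. Bounded convergence gives convergence of the moments, which determine a law on $[0,1]^K$. □

**Reduction to a deterministic limit.** Put $\bar Z^\ell=\chi_*^{\ell+1-L}Z^\ell/(g_*\sqrt{\omega_*L})$. Normalize $\hat\Phi^\ell$ by $\operatorname{tr}\Phi^\ell$, and $\hat\Psi^\ell$ by $g_*\chi_*^{L-\ell}$. Choose $m_0(L)$ so that, with probability at least $1-1/L$, all normalized errors in Eqs. 5 and 12 are at most $1/L$.

The residuals lie in the compact set defined by Eq. 4. It therefore suffices to find the limiting conditional law along sequences of realizations of $\mathcal G$ in these events for which $(e,f)$ converges. Fix such a sequence, and let $(e,f)$ now denote its limit.

Take $\ell=\lceil tL\rceil$ and $\ell'=\lceil t'L\rceil$ with $t,t'\in(0,1)$. After normalization, the first term of Eq. 10 is $O(1/L)$. Lemma 4 and bounded convergence, applied to the sum, give

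$$\operatorname{Cov}(\bar Z_{ij}^\ell,\bar Z_{i'j'}^{\ell'}\mid\mathcal G)\to\langle e_i,e_{i'}\rangle\langle f_j,f_{j'}\rangle\int_{t\vee t'}^1R_{ij}(t/\tau)R_{i'j'}(t'/\tau)R_{ii'}(\tau)R_{jj'}(\tau)\,d\tau.\tag{14}$$

For tanh, the integrand vanishes unless all four indices agree, so the restricted form of Lemma 4(2) is enough. The conditional means tend to zero. Up to positive scalar factors,

$$\hat\Phi^{\ell-1}\hat\Psi^\ell\to\begin{cases}nn^\top\big(\langle e_i,e_j\rangle R_{ij}(t)\big)_{ij}&\text{for the ReLU encoders},\\ \operatorname{diag}(\|e_i\|^2)&\text{for tanh}.\end{cases}\tag{15}$$

### A.3 Proof of the Law of the Vote

*Proof of Theorem 2.* Write $E_\tau=\tau^3E_1+(1-\tau^3)E_0$. Here $E_1\succeq0$, and $E_0$ is its diagonal part, which has unit trace. The same holds for $F_\tau$.

The limit in Eq. 15 has range spanned by $n$, with eigenvalue

$$\mathbf 1^\top E_t\mathbf 1=t^3\kappa_T+1-t^3>0.$$

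For each $t$, eventually $\sigma_1>0$, and the vector $w$ of Lemma 1 converges to $n$ after rescaling. The layers with $\sigma_1=0$ form a vanishing fraction, and we set $w=0$ there.

By Eq. 14, the step process $t\mapsto w^\top\bar Z^{\lceil tL\rceil}w$ has limiting covariance $\Gamma$. Its limiting variance is positive, because

$$\operatorname{tr}[R(u)E_\tau R(u)F_\tau]\ge(1-\tau^3)^2\operatorname{tr}[R(u)E_0R(u)F_0]\ge(1-\tau^3)^2u^6.$$

Lemmas 1 and 5 give convergence of the conditional law of $p_1$ to $\nu_{e,f}$. Lemma 5 also shows that $\nu_{e,f}$ is continuous in $(e,f)$. This proves the main assertion.

**Part (a).** The processes $X$ and $-X$ have the same law. Their zero set is almost surely Lebesgue-null, since the variance is positive.

**Part (b).** For $a,b\in\{0,1\}$, let $\psi_{ab}(\tau)=\tau^{3(a+b)}(1-\tau^3)^{2-a-b}$. The integrand in Eq. 8 equals

$$\sum_{a,b}\psi_{ab}(\tau)\operatorname{tr}[R(t/\tau)E_aR(t'/\tau)F_b].$$

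On symmetric matrices, the form $(Y,Y')\mapsto\operatorname{tr}[YE_aY'F_b]$ is symmetric and positive semidefinite. Since $R(u)$ is affine in $u^3$, each trace is a positive semidefinite form in $(1,(t/\tau)^3)$ and $(1,(t'/\tau)^3)$.

Diagonalize these four forms. This represents $X$ as a sum, with positive coefficients, of between one and eight independent processes

$$Y(t)=\int_t^1\big(c_0+c_1(t/\tau)^3\big)\sqrt{\psi(\tau)}\,dB_\tau,\qquad c_0^2+c_1^2=1,\quad\psi\in\{\psi_{ab}\}.$$

Put $\delta=(1-\theta)/24$. We show that each such $Y$ spends more than $1-3\delta$ time above zero with positive probability.

Choose $r>1$ so large that $c_0+c_1v$ has a constant nonzero sign $\varsigma$ for $v\in[\frac{r-1}{r+2},1)$. Add to $B$ the drift $\lambda\varsigma\,\tau^{-r}\psi(\tau)^{-1/2}$ on $[\delta,1-\delta]$. For $t\in(\delta,1-\delta)$, this adds to $Y(t)$ the amount

$$\lambda\varsigma\int_t^{1-\delta}\big(c_0+c_1(t/\tau)^3\big)\tau^{-r}\,d\tau.\tag{16}$$

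Under the weight $\tau^{-r}$, the mean of $(t/\tau)^3$ over $[t,\infty)$ is $\frac{r-1}{r+2}$. The function is decreasing in $\tau$, so its mean over $[t,1-\delta]$ lies in $[\frac{r-1}{r+2},1)$. Hence Eq. 16 is a positive multiple of $\lambda$.

As $\lambda\to\infty$, the shifted process therefore spends more than $1-3\delta$ time above zero with probability tending to one. The drift is square-integrable, so the shifted and original laws are equivalent by the Cameron–Martin theorem. The event has positive probability for $Y$ as well.

Each $Y(t)$ has positive variance. By Lemma 5 and the portmanteau theorem, the probability of the event is lower semicontinuous in $(c_0,c_1)$. It thus has a positive minimum $c$ over the unit circle and the four weights $\psi$.

With probability at least $c^8$, the event holds for all summands of $X$. Then $X>0$ on a set of measure greater than $1-24\delta=\theta$. We may take $\varepsilon_\theta=c^8$.

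**Part (c).** Consider the form $\operatorname{tr}[YE_\tau Y'F_\tau]$. At $Y=Y'=\mathbf 1\mathbf 1^\top$ it equals

$$(\tau^3\kappa_T+1-\tau^3)(\tau^3\kappa_S+1-\tau^3).$$

At $Y=Y'=I$ it is at most $\operatorname{tr}E_\tau\operatorname{tr}F_\tau=1$. By Cauchy–Schwarz, the mixed value is $O(\sqrt{\kappa_T\kappa_S})$. Therefore

$$\frac{\Gamma(t,t')}{\kappa_T\kappa_S}\to\int_{t\vee t'}^1(t/\tau)^3(t'/\tau)^3\tau^6\,d\tau=t^3t'^3(1-t\vee t').$$

This is the covariance of $t^3B_{1-t}$, which has the sign of $B_{1-t}$. Lemma 5 and Lévy's theorem finish the proof. □

*Proof of Corollary 1.* By Lemmas 2 and 4, the final feature Gram matrix tends to $nn^\top$. The initial logits thus converge jointly in law to $n_i\zeta$ and $n_i\zeta_0$, where $\zeta$ and $\zeta_0$ are independent standard Gaussian vectors.

Put $\lambda=\eta\|n\|^2/N$ and $\bar s=\sum_in_is_i/\|n\|^2$. In the limit, one probe step maps logits $n_i\zeta'$ to $n_i\big((1-\lambda)\zeta'+\lambda\bar s\big)$. After $T_0$ steps, the unnormalized residuals are $n_i\zeta'-s_i$, where

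$$\zeta'-\bar s=(1-\lambda)^{T_0}(\zeta_0-\bar s).$$

Consequently,

$$\kappa_S=\frac{\|n\|^4\|\zeta'-\bar s\|^2}{\sum_in_i^2\|n_i\zeta'-s_i\|^2}\ge\frac{\|n\|^2(1-\lambda)^{2T_0}\|\zeta_0-\bar s\|^2}{2\|\zeta'\|^2\max_in_i^2+2}.$$

As $N\to\infty$, we have $\lambda\to\eta\mu<1$, and $\bar s$ stays bounded. Convergence of $\|n\|^2/N$ implies $\max_{i\le N}n_i^2=o(N)$. Since $\zeta_0$ has a bounded density, $\kappa_S\to\infty$ in probability. The same calculation with no gradient steps gives $\kappa_T\to\infty$.

Theorem 2(c) now gives the arcsine limit. That law is symmetric and has no atoms, so Eq. 9 follows. □

### A.4 Extension to Residual, Tanh and Linear Encoders

*Proof of Theorem 3.* After discarding an event of arbitrarily small probability, we may assume that the nondegenerate quantities have a fixed positive lower bound. We again work along sequences on which the residuals converge.

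**Part (a).** Here $R=\mathbf 1\mathbf 1^\top$. The limit in Eq. 15 has leading eigenvector $n$ and eigenvalue $\kappa_T>0$. By Eq. 14, the process $w^\top\bar Z^{\lceil tL\rceil}w$ has limiting covariance $\kappa_T\kappa_S(1-t\vee t')$. The limit is a positive multiple of $B_{1-t}$, so Lemmas 1 and 5 and Lévy's theorem apply.

**Part (b).** The limit in Eq. 15 is diagonal with distinct positive entries. The vector $w$ for mode $k$ therefore converges, after rescaling, to the coordinate vector of the sample $i_k$ with the $k$-th largest $\|e_i\|$. By Eq. 14, the limiting covariance between modes $k$ and $k'$ is

$$\mathbb I[k=k']\,\|e_{i_k}\|^2\|f_{i_k}\|^2(1-t\vee t').$$

The limits are independent time-reversed Brownian motions, up to scale. Lemmas 1 and 5 and Lévy's theorem give the joint law of the $p_k$, and hence that of $K_c$.

**Part (c).** Now $\Phi^\ell=\Phi^0$, and all $g$, $\chi$ and $\omega$ equal one. Eq. 10 becomes $\Sigma^{\ell\ell'}=L+1-\ell\vee\ell'$.

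Write $\bar G_T=\sum_ie_ix_i^\top$ and $\bar G_S=\sum_if_ix_i^\top$. By Eq. 12, the matrix $\hat\Phi^{\ell-1}\hat\Psi^\ell$ converges, up to scale, to $\Phi^0(\langle e_i,e_j\rangle)_{ij}$ in every layer. For $k\le K$, its $k$-th eigenvalue $\bar\sigma_k^2/d$ is simple and positive, with eigenvector $(\langle x_i,\bar v_k\rangle)_i$.

By Theorem 1, the quadratic forms deciding the votes have limiting covariance

$$\langle\bar G_T\bar v_k,\bar G_T\bar v_{k'}\rangle\,\langle\bar G_S\bar v_k,\bar G_S\bar v_{k'}\rangle\,(L+1-\ell\vee\ell').$$

The first factor vanishes for $k\ne k'$, and the product is positive for $k=k'$. Read from layer $L$ down to layer $1$, the limits are independent random walks with i.i.d. centered Gaussian steps. Sparre Andersen's theorem gives Eq. 6.

**Nondegeneracy at initialization.** As $m\to\infty$, the logit coordinates of both heads become independent $\mathcal N(0,\Phi^L)$ vectors indexed by the samples. We use unnormalized residuals.

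For (a), the sum $\sum_in_ie_i$ is Gaussian, with fixed nonzero mean $-\sum_in_iy_i$ and standard deviation of order $\sqrt{q_L}$. Its norm divided by $1+\sqrt{q_L}$ is thus nondegenerate, while every $e_i$ is $O_P(1+\sqrt{q_L})$. Hence $\kappa_T$ is nondegenerate, and likewise $\kappa_S$.

For (b), $\Phi^L\to q_*I$. The limiting residuals have a joint density, so their norms are almost surely positive and distinct.

For (c), the limits of $\bar G_T$ and $\bar G_S$ are independent. Each has a density on the matrices whose rows lie in the span of the inputs. Almost surely, $\bar G_T$ has maximal rank and simple nonzero singular values, and $\bar G_S\bar v_k\ne0$ for $k\le K$. □
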